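# Tempered Overfitting of Two-Layer ReLU Networks beyond One Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *minimum-norm interpolation* of noisy data by two-layer ReLU networks in a fixed input dimension $d$. Overfitting is called tempered if, as the sample grows, the excess test error stays away from zero but remains controlled by the noise level. For these networks, tempered overfitting has been proved for $d=1$ and observed experimentally in higher dimensions. We prove it for every $d\ge3$, and for every interpolator whose norm is within a constant factor of the minimum. Our results cover two tasks: i) in classification with labels flipped at rate $p$, the clean error lies between $p$ and $p^{d/(d+3)}$, up to constants and powers of $\log(1/p)$, and ii) in regression with noise level $\sigma$, the $L^q$ error is $\Theta(\sigma)$ for every $q<2d/(d+1)$. The threshold $2d/(d+1)$ is sharp for approximate minimizers.

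## 1 Introduction

Neural networks are often trained until they fit every label, including the wrong ones. Mallinar et al. (2022) distinguish three outcomes as the sample size $n$ grows. Overfitting is *benign* if the excess error vanishes, *catastrophic* if the predictor becomes useless, and *tempered* in between. Their experiments place neural networks in the tempered regime, with an error roughly proportional to the noise rate.

The basic model for this phenomenon is the two-layer ReLU network of smallest weight norm that fits the data. It is the limit of vanishing weight decay. Under convergence assumptions, it is also the classifier selected by gradient flow on an infinitely wide network (Chizat & Bach, 2020). Kornowski et al. (2023) and Joshi et al. (2024) proved tempered overfitting for this model with one-dimensional inputs. Kornowski et al. also proved benign overfitting when $d$ grows quickly with $n$, and studied the dimensions in between by experiment. This leaves the following question:

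*Is the overfitting of minimum-norm two-layer networks tempered in a fixed dimension larger than one?*

We answer yes for every $d\ge3$. The univariate proofs sort the data and describe the network between consecutive points, which is not possible in higher dimensions. A single neuron bends the function near about $n^{1-1/d}$ samples, so the cost of the network cannot be split among the points it fits. Our proofs instead determine which statistics of the network must generalize, even though its training loss does not.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $[t]_+=\max(t,0)$, and

$$r=n^{-1/d},\qquad \alpha=\frac12+\frac{3}{2d},\qquad q_*=\frac{2d}{d+1}.$$

"With high probability" (w.h.p.) means with probability tending to one as the sample size grows, all else being fixed. The constants $c,C>0$, and those hidden in $\lesssim$, may depend on $d$, the input distribution, the approximation factor $K$, the exponent $q$, and the standardized law of the regression noise. They do not depend on $n$, $p$, $\sigma$ or the target.

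A class $\mathcal G$ *$\gamma$-shatters* $x_1,\dots,x_m$ if there are numbers $s_i$ such that every $\epsilon\in\{\pm1\}^m$ admits $g\in\mathcal G$ with $\epsilon_i(g(x_i)-s_i)\ge\gamma$ for all $i$. The largest such $m$ is $\mathrm{fat}_\gamma(\mathcal G)$.

### 1.1 Our results

We bound the error from both sides: a) overfitting is not catastrophic (Section 3.1), and b) it is not benign (Section 3.2). The inputs may have any density that is bounded above and below on a convex body.

**Theorem A (informal version of Theorems 3.5 and 3.9, classification).** *Let $d\ge3$, and flip the labels of an arbitrary target with probability $p$. Then w.h.p. every two-layer network that fits the data with margin one, and has norm within a constant factor of the minimum, satisfies*

$$\frac{p}{\log^{d/3}(1/p)}\ \lesssim\ \text{clean error}\ \lesssim\ p^{\frac d{d+3}}\log^2(1/p).$$

**Theorem B (informal version of Theorems 3.5, 3.9 and 4.1, regression).** *Let $d\ge3$, and add noise of variance $\sigma^2$ to a continuous target. For $q<q_*$, w.h.p. every interpolator with norm within a constant factor of the minimum has $L^q$ error $\Theta(\sigma)$. For $q>q_*$, the error of some such interpolator diverges polynomially in $n$.*

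**Remark 1.1 (Scope).** The upper bound in Theorem A is informative when $p$ is below a constant. We do not treat $d=2$, or stationary points whose norm is far from minimal. For $q\ge q_*$, which includes the squared loss, we prove that the exact minimizer is inconsistent, but we do not decide whether its error stays bounded.

**Difference between our results and Kornowski et al. (2023).** Their tempered bounds (Theorem 2.1) concern $d=1$, uniform inputs and a constant target. Ours hold for every $d\ge3$, for non-uniform inputs and for any measurable target. They assume local optimality conditions, whereas we assume approximate global optimality.

**Practical implications.** In this model, neither more data nor more width removes the error caused by fitting wrong labels. Reducing the noise rate does, and when $d$ is large the return is close to linear.

## 2 Related Work

**Tempered overfitting of neural networks.** The closest result for classification is the following.

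**Theorem 2.1 (Kornowski et al., 2023).** *Let $x$ be uniform on $[0,1]$, and flip the constant label $+1$ with probability $p<1/2$. W.h.p., every KKT point of the maximum-margin problem for two-layer ReLU networks has clean error between $cp^5-o(1)$ and $C\sqrt p+o(1)$. Every local optimum has clean error between $cp-o(1)$ and $Cp+o(1)$.*

For univariate regression, Joshi et al. (2024) showed that the minimum-norm network is tempered w.h.p. in $L^q$ for $1\le q<2$, and catastrophic for $q\ge2$. Drabik et al. (2026) characterize minimum-norm classifiers exactly, again for $d=1$. Harel et al. (2024) prove tempered overfitting in a different model, deep threshold networks with binary weights.

**Inconsistency of kernel interpolation.** In fixed dimension, interpolators of minimal or nearly minimal Sobolev norm are inconsistent (Rakhlin & Zhai, 2019; Buchholz, 2022; Haas et al., 2023). Our Lemma 3.1 adapts the bump construction from this line of work. The lower bounds do not transfer, because a small weight norm does not imply a small norm in the relevant Sobolev space.

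**Complexity of two-layer networks.** The exponent $\alpha$ is known from the approximation of zonoids (Matoušek, 1996; Bach, 2017) and from the metric entropy of two-layer networks (Siegel & Xu, 2024). Turning a covering bound into a lower bound on the norm needed to fit noise is the method of the laws of robustness (Bubeck & Sellke, 2023; Wu et al., 2023). Lemma 3.2 applies it to the increments of a network.

## 3 A Two-sided Law of Overfitting

This section states our main bounds. Their proofs are in Appendix A, and the published results they use are in Appendix B.

**Minimum-norm interpolation problem.** Fix $d\ge3$ and a convex body $\mathcal X$ in the unit ball of $\mathbb R^d$. The inputs $x_1,\dots,x_n$ are i.i.d. from a distribution $\mu$ on $\mathcal X$ with density between $1/A$ and $A$. The noise is i.i.d. and independent of the inputs.

* *Classification.* The target $h^*:\mathcal X\to\{\pm1\}$ is measurable, and $y_i$ is $h^*(x_i)$ flipped with probability $p\in(0,1/2)$. A function *fits* the data if $y_if(x_i)\ge1$ for all $i$. Its clean error is $\mathcal L(f)=\mu\{\operatorname{sign}f\ne h^*\}$, with ties broken arbitrarily.
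* *Regression.* The target $f^*$ is continuous, and $y_i=f^*(x_i)+z_i$ with $\mathbb Ez_i=0$ and $\mathbb Ez_i^2=\sigma^2\in(0,\infty)$. A function *fits* the data if $f(x_i)=y_i$ for all $i$.

A network $\sum_ja_j[w_j\cdot x+b_j]_+$, of any finite width, has *cost* $\frac12\sum_j(a_j^2+|w_j|^2+b_j^2)$. Let $M_n$ be the infimum of the cost over networks that fit the data.

For $\theta=(w,b)\in\Theta:=S^{d-1}\times[-1,1]$, put $\psi_\theta(x)=[w\cdot x+b]_+$, and define

$$\mathcal F(M)=\Big\{\text{affine function}+\sum_ja_j\psi_{\theta_j}\ :\ \sum_j|a_j|\le M\Big\}.$$

For $K\ge1$, a *$K$-minimal interpolator* is any $f\in\mathcal F(KM_n)$ that fits the data.

A neuron with $|b|\ge|w|$ is affine on $\mathcal X$, and $|a||w|\le\frac12(a^2+|w|^2)$. So every fitting network of cost at most $KM_n$ agrees on $\mathcal X$ with a $K$-minimal interpolator. The same holds for the variants of the problem with unpenalized biases or a free skip connection, since their optimal costs are at most $M_n$.

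Both of our bounds start from the cost of fitting noise.

**Lemma 3.1 (Cost of interpolation).** *W.h.p., $M_n\le C\sqrt p\,n^\alpha$ in classification, and $M_n\le C\sigma n^\alpha$ in regression.*

### 3.1 An error upper bound beyond one dimension

**Motivation.** The usual norm-based generalization bound is of order $M_n/\sqrt n$. At the scale of Lemma 3.1 it diverges like $n^{3/(2d)}$, so we need a sharper measure of capacity.

**Challenge.** The true capacity turns out to be a constant multiple of $n$. A single lost factor of $\log n$ would therefore make the bound vacuous. The next three lemmas lose none.

**Lemma 3.2 (Increments).** *Let $(x_i,x_i')$, $i\le m$, be pairs in the unit ball with $|x_i-x_i'|\le\ell$, and let $s_i\in\mathbb R$. Suppose $m\ge C$ and $M\ell\le c\gamma m^{1/q_*}$. Then at most $2^{m/2}$ vectors $\epsilon\in\{\pm1\}^m$ admit an $f\in\mathcal F(M)$ with*

$$\epsilon_i\big(f(x_i)-f(x_i')-s_i\big)\ge\gamma\quad\text{for all }i.$$

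**Lemma 3.3 (Capacity).** *Let $\pi$ map a subset of the unit ball into the unit ball, with $|\pi(x)-x|\le\ell$. Then*

$$\mathrm{fat}_\gamma\{f-f\circ\pi:f\in\mathcal F(M)\}\lesssim1+(M\ell/\gamma)^{q_*}.$$

*Moreover, on the unit ball, $\mathrm{fat}_\gamma(\mathcal F(M))\lesssim1+(M/\gamma)^{1/\alpha}$.*

The third lemma is the standard margin bound (Bartlett, 1998), combined with the covering estimate of Rudelson & Vershynin (2006).

**Lemma 3.4 (Margin bound).** *There are absolute constants $c_1,C_1$ with the following property. Suppose $\mathrm{fat}_{c_1\gamma}(\mathcal G)\le D$ with $1\le D\le N$, and let $k\ge C_1D\log^2(eN/D)$. Draw $N$ i.i.d. points from a distribution $P$. With probability at least $1-2e^{-k}$, every $g\in\mathcal G$ that is positive at no more than $k$ of the points satisfies $P(g\ge\gamma)\le16k/N$.*

**Theorem 3.5 (Overfitting is not catastrophic).** *Fix $K\ge1$ and $0<q<q_*$. W.h.p., all $K$-minimal interpolators $f$ satisfy*

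$$\mathcal L(f)\le Cp^{\frac d{d+3}}\log^2(1/p)\quad\text{in classification},\qquad \|f-f^*\|_{L^q(\mu)}\le C\sigma\quad\text{in regression}.$$

**Tightness of our bound.** Section 4 shows that the range of $q$ is sharp, apart from its endpoint. The proof uses the fact that Lemma 3.1 has the right order.

**Lemma 3.6.** *In regression, $M_n\ge c\sigma n^\alpha$ w.h.p.*

### 3.2 An error lower bound beyond Sobolev norms

**Motivation.** To overfit benignly, a network must reach the noisy labels through dips of negligible total volume. We show that such dips cost more than Lemma 3.1 allows.

**Challenge.** The norm gives no useful regularity at the scale $r$ of the gaps between samples. For example, $|x|^2/r^2$ has second differences of order one at that scale, yet approximating it costs only $O(n^{2/d})=o(n^\alpha)$. So we cannot show that second differences are small. We show instead that they generalize.

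Let $P$ be the uniform distribution on a fixed measurable subset $S$ of the unit ball. Let $P_m$ be the empirical measure of $m$ i.i.d. points $x_i\sim P$. In the next two lemmas, constants depend only on $d$ and a positive lower bound on the volume of $S$. Write

$$\Delta_hf(x)=f(x+h)+f(x-h)-2f(x),$$

and let $v$ be uniform in the unit ball.

**Lemma 3.7 (Second differences generalize).** *Fix $t,\varepsilon\in(0,1]$ and $\Lambda>0$ with*

$$\Lambda\,t^{3/2}\sqrt{\log\big(e/(t\varepsilon)\big)}\le\varepsilon^2.$$

*Let $\ell=tm^{-1/d}$, and let $\phi:\mathbb R\to[0,2]$ be 1-Lipschitz. Then w.h.p.*

$$\sup_{f\in\mathcal F(\Lambda m^\alpha)}\Big|\int\mathbb E_v\,\phi\big(\Delta_{\ell v}f(x)\big)\,d(P_m-P)(x)\Big|\le C\varepsilon .$$

A narrow dip at a sample point forces a positive second difference there. By Lemma 3.7, the network is then strongly convex at most other points as well. Convexity makes the network grow quadratically with the scale, while the complexity in Lemma 3.7 grows only with the power $3/2$. At a large enough scale, the values of the network are so large that they must generalize too. This contradicts their being negative on the sample.

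**Lemma 3.8 (Narrow dips are expensive).** *Fix $\Lambda\ge2$. W.h.p., every $f\in\mathcal F(\Lambda m^\alpha)$ with $f(x_i)\le-1$ for all $i\le m$ satisfies*

$$P(f<0)\ge c\,(\Lambda^2\log\Lambda)^{-d/3}.$$

**Theorem 3.9 (Overfitting is not benign).** *Fix $K\ge1$. W.h.p., all $K$-minimal interpolators $f$ satisfy*

$$\mathcal L(f)\ge\frac{c\,p}{\log^{d/3}(1/p)}\quad\text{in classification},\qquad \mu\{|f-f^*|\ge c\sigma\}\ge c\quad\text{in regression}.$$

*In particular, $\|f-f^*\|_{L^q(\mu)}\ge c\sigma$ for every $q>0$.*

**Tightness of our bound.** In regression, Theorems 3.5 and 3.9 match up to constants. In classification, their exponents of $p$ differ by $3/(d+3)$.

## 4 Larger Loss Exponents May Make Overfitting Catastrophic

Theorem 3.5 stops at $q_*<2$. We now show that it cannot go further, however close $K$ is to one.

**Theorem 4.1.** *In regression, fix $K>1$ and $q>q_*$. W.h.p., some network $f$ of cost at most $KM_n$ fits the data and has*

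$$\|f-f^*\|_{L^q(\mu)}\ge c\,\sigma\,n^{1/q_*-1/q}.$$

*Proof.* Let $\varphi\ge0$ be a nonzero smooth radial function supported in the unit ball. We represent it by neurons as in Ongie et al. (2020). Write $\varphi(x)=\int e^{i\xi\cdot x}\hat\varphi(|\xi|)\,d\xi$. Polar coordinates give

$$\varphi(x)=\int_{S^{d-1}}h(w\cdot x)\,dw,\qquad h(t)=\frac12\int_{\mathbb R}|\tau|^{d-1}\hat\varphi(|\tau|)e^{i\tau t}\,d\tau .$$

The function $|\tau|^{d+1}\hat\varphi(|\tau|)$ has three integrable derivatives, so $|h''(t)|\lesssim(1+|t|)^{-3}$. Also $h$ and $h'$ vanish at infinity. Hence $h(t)=\int h''(b)[t-b]_+\,db$. For $x_0\in\mathcal X$ and $\delta\le1$, the function $\varphi((x-x_0)/\delta)$ is therefore a mixture of neurons with $|(w,b)|=1$ and total absolute weight at most $C/\delta$.

The body $\mathcal X$ contains $n+1$ disjoint balls of radius $\delta=cr$. One of them, $B=B(x_0,\delta)$, contains no sample. Apply Carathéodory's theorem to the $n$ sample values and the integral over $B$. This gives a finite network $g$ of cost at most $C/\delta$ that vanishes on the sample and has $\int_Bg\ge c\delta^d$.

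Take a fitting network $f_0$ of cost at most $(1+K)M_n/2$, and let $\lambda=c(K-1)M_n\delta$ with $c$ small. Both networks $f_0\pm\lambda g$ fit the data at cost at most $KM_n$. One of them, $f$, has $|\int_B(f-f^*)|\ge c\lambda\delta^d$. Hölder's inequality and Lemma 3.6 give

$$\|f-f^*\|_{L^q(\mu)}\ge c\lambda\delta^{d/q}\ge c\sigma n^{\alpha-1/d-1/q}.$$

Since $\alpha-1/d=1/q_*$, the theorem follows. ∎

## 5 Conclusions

Minimum-norm two-layer ReLU networks overfit in a tempered way in every fixed dimension $d\ge3$. This holds for the classification error and for all $L^q$ errors with $q<2d/(d+1)$. It remains open whether the exact minimizer has clean error $\Theta(p)$, and whether its squared error stays bounded. By Theorem 4.1, a bound on the squared error would have to use more than the size of the norm.

## A Missing proofs

### A.1 Proof of Lemma 3.1

Networks are dense in $L^2(\mu)$. So there is a fixed network $g_0$ whose residuals $u_i=y_i-g_0(x_i)$ satisfy $\mathbb Eu_i^2\le\tau^2$, where $\tau^2=10p$ in classification and $\tau^2=2\sigma^2$ in regression. The cost of $g_0$ does not depend on $n$. By Fact B.1, it suffices to find $g$ with $g(x_i)=u_i$ for all $i$ and $\|g\|_{H^s}\lesssim\tau n^\alpha$, where $s=(d+3)/2$.

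*Construction.* Let $e_i\le\delta_i$ be the distances from $x_i$ to its nearest and second nearest neighbors, each truncated at $r$. Let $x_i'$ be the nearest neighbor. Fix a smooth $\varphi$ supported in the open unit ball with $\varphi(0)=1$, and set

$$\varphi_i(x)=\varphi\Big(\frac{x-x_i}{\delta_i}\Big)\Big(1-\frac{(x-x_i)\cdot(x_i'-x_i)}{|x_i'-x_i|^2}\Big),\qquad g=\sum_iu_i\varphi_i .$$

Then $\varphi_i$ equals $1$ at $x_i$ and $0$ at every other sample. Also $|\nabla^k\varphi_i|\lesssim(\delta_i/e_i)\delta_i^{-k}$.

*Sobolev norm.* For $j\ge0$ put $\delta=2^{-j}r$ and $I_j=\{i:\delta/2<\delta_i\le\delta\}$, and let $g_j=\sum_{i\in I_j}u_i\varphi_i$. A ball of radius $\delta/4$ contains at most two points $x_i$ with $i\in I_j$, so the supports in this sum have bounded overlap. Thus

$$\|g_j\|_{H^k}^2\lesssim\delta^{d-2k}\sum_{i\in I_j}u_i^2(\delta_i/e_i)^2$$

for $k=0$ and $k=d+3$. By Cauchy–Schwarz on the Fourier side, it also holds for $k=s$. Therefore

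$$\|g\|_{H^s}^2\lesssim\sum_j2^j\|g_j\|_{H^s}^2\lesssim r^{-3}\sum_iZ_i,\qquad Z_i=u_i^2G_i,\quad G_i=\frac{r^4}{e_i^2\delta_i^2}.$$

*Concentration.* Given $(x_i,u_i)$, a union bound over neighbors gives $\Pr(e_i\le ar,\ \delta_i\le br)\lesssim(ab)^d$ for $a\le b\le1$. Since $d>5/2$, summing over dyadic $a$ and $b$ gives $\mathbb E[G_i^{5/4}\mid x_i,u_i]\le C$. Hence $\mathbb EZ_i\lesssim\tau^2$, and

$$\mathbb E[Z_i-L]_+\lesssim\mathbb E\min\big(u_i^2,\ L^{-1/4}|u_i|^{5/2}\big),$$

which tends to zero as $L\to\infty$, uniformly in $n$.

Resampling one observation changes only its own $Z_i$ and those of the points within distance $r$ of its old or new position. The number of such points has a bounded second moment. By the Efron–Stein inequality, $\sum_i\min(Z_i,L)$ has variance $O(L^2n)$. It follows that $n^{-1}\sum_iZ_i-\mathbb EZ_1\to0$ in probability. So w.h.p. $\|g\|_{H^s}^2\lesssim\tau^2nr^{-3}=\tau^2n^{2\alpha}$. ∎

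### A.2 Proof of Lemma 3.2

Give $\mathbb R^m$ the norm $\|a\|^2=\frac1m\sum_ia_i^2$. Let $H_\theta=\{x:w\cdot x+b>0\}$, and let $Q_i$ be the uniform distribution on the segment $[x_i,x_i']$. Define $T_\theta\in[-1,1]^m$ by

$$T_{\theta,i}=\frac{\psi_\theta(x_i)-\psi_\theta(x_i')}{\ell}=\frac{w\cdot(x_i-x_i')}{\ell}\,Q_i(H_\theta).$$

Then $|T_{\theta,i}-T_{\theta',i}|\le|w-w'|+Q_i(H_\theta\triangle H_{\theta'})$.

Let $Q$ be the equal mixture of $\frac1m\sum_iQ_i$ and the uniform distribution on $B(0,2)$. Fix a smooth $\chi$ that is positive on the open ball $B(0,2)$ and zero outside. By the divergence theorem, $\int_{H_\theta}\nabla\chi=-\kappa_\theta w$, with $\kappa_\theta\ge c$ for all $\theta\in\Theta$. This gives $|w-w'|\lesssim Q(H_\theta\triangle H_{\theta'})$, and so

$$\|T_\theta-T_{\theta'}\|^2\lesssim Q(H_\theta\triangle H_{\theta'}).$$

By Fact B.2, the set $\{\pm T_\theta\}$ has $\varepsilon$-covers of size $C\varepsilon^{-2d}$. By Fact B.3 with $V=2d$, the increment vectors of the non-affine parts of $\mathcal F(M)$ have a $(\gamma/10)$-cover $\mathcal N$ with $\log|\mathcal N|\lesssim(M\ell/\gamma)^{q_*}$.

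Suppose $f$ realizes $\epsilon$. Let $\omega$ be the gradient of its affine part, and let $a\in\mathcal N$ approximate the increments of the rest. The approximation error is below $\gamma$ in all but $m/100$ coordinates. Wherever it is below $\gamma$,

$$\epsilon_i=\operatorname{sign}\big(a_i+\omega\cdot(x_i-x_i')-s_i\big).$$

For each $a$, the right side takes $O(m^d)$ patterns as $\omega$ ranges over $\mathbb R^d$. A Hamming ball of radius $m/100$ has at most $2^{0.09m}$ points. So the number of realized vectors is at most $Cm^d\,2^{0.09m}|\mathcal N|$. Under the hypotheses this is at most $2^{m/2}$. ∎

### A.3 Proof of Lemma 3.3

If $m$ points are shattered by the functions $f-f\circ\pi$, then the pairs $(x_i,\pi(x_i))$ realize all $2^m$ sign vectors. Lemma 3.2 gives the first bound.

Now suppose $\mathcal F(M)$ shatters $m\ge C$ points. Partition the unit ball into at most $m/2$ cells of diameter $Cm^{-1/d}$, and pair up the points within each cell. This gives at least $m/4$ disjoint pairs, whose increments realize all sign vectors. Lemma 3.2 gives $Mm^{-1/d}\ge c\gamma m^{1/q_*}$. Since $1/q_*+1/d=\alpha$, the second bound follows. ∎

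### A.4 Proof of Lemma 3.4

Replace each $g$ by $g/\gamma$ clipped to $[0,1]$. The new class has $\mathrm{fat}_{c_1}\le D$. By Fact B.5, on any $2N$ points it has a sup-norm $\frac13$-cover of size at most $e^k$.

Draw a second sample of size $N$. If some $g$ violates the conclusion, then by Chebyshev's inequality it equals $1$ at $8k$ or more new points with probability at least $1/2$. Let $\hat g$ be its representative in the cover. The set $\{\hat g>1/2\}$ then contains at most $k$ old points and at least $8k$ new points.

Condition on the unordered pairs formed by the $i$-th old and $i$-th new points, and swap each pair at random. A fixed set containing $s\ge8k$ of the points must have an imbalance of at least $7s/9$. By Hoeffding's inequality, this has probability at most $e^{-49s/162}\le e^{-2k}$. A union bound over the cover finishes the proof. ∎

### A.5 Proof of Theorem 3.5

In each use of Lemma 3.4 we may assume $D\le N$, since otherwise the asserted bound is trivial.

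**Classification.** By Lemma 3.1, w.h.p. all $K$-minimal interpolators lie in $\mathcal F(M)$ with $M=C\sqrt p\,n^\alpha$. Let $\mathcal G=\{1-h^*f:f\in\mathcal F(M)\}$. By Lemma 3.3, $\mathrm{fat}_{c_1}(\mathcal G)\le Cp^{d/(d+3)}n$ for large $n$.

If $f$ fits the data, then $1-h^*f$ is positive only at flipped samples. W.h.p. there are at most $2pn$ of these. Also $1-h^*f\ge1$ wherever $f$ errs. The bound follows from Lemma 3.4 with $\gamma=1$ and $k=Cnp^{d/(d+3)}\log^2(1/p)$.

**Regression.** Fix a network $g_0$ with $|g_0-f^*|\le\sigma$ on $\mathcal X$. Put $F=(f-g_0)/\sigma$ and $u_i=(y_i-g_0(x_i))/\sigma$, so that $F(x_i)=u_i$. W.h.p., $F\in\mathcal F(M)$ with $M=Cn^\alpha$, and $\sum_iu_i^2\le3n$. It suffices to show $\int|F|^qd\mu\le C$.

*Anchors.* Call $x_i$ an anchor if $i\le n/2$ and $|z_i|\le2\sigma$. At an anchor, $|F|\le3$. Let $\pi(x)$ be the anchor nearest to $x$. By convexity of $\mathcal X$, we have $\mu(B(x,\ell))\ge c\ell^d$ for $x\in\mathcal X$ and $\ell\le1$. Hence

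$$\Pr(|x-\pi(x)|>\ell)\le e^{-cn\ell^d}.\tag{1}$$

A union bound over a net shows that w.h.p. $|x-\pi(x)|\le r\log n$ on all of $\mathcal X$.

Let $\omega$ be the gradient of the affine part of $F$. The rest of $F$ is $M$-Lipschitz. Since $\mathcal X$ contains a ball, there are anchors $x,x'$ with $\omega\cdot(x-x')\ge c|\omega|$, which gives $c|\omega|\le6+2M$. So $F$ is $CM$-Lipschitz, and on $\mathcal X$

$$|F|\le\lambda_{\max}:=Cn^{1/q_*}\log n .$$

Choose $\eta\in(0,1/d)$ with $q':=(1-\eta)q_*>q$. For each power of two $\lambda\in[4,\lambda_{\max}]$, put $\ell=r\lambda^\eta\le1$ and $\mathcal X_\lambda=\{x\in\mathcal X:|x-\pi(x)|\le\ell\}$.

*Points far from the anchors.* By (1), $\mu(\mathcal X\setminus\mathcal X_\lambda)$ has mean at most $e^{-c\lambda^{\eta d}}$. By Efron–Stein, its variance is $O(n\ell^{2d})=O(\lambda^{2\eta d}/n)$. Consider the event that it exceeds $e^{-c\lambda^{\eta d}}+\lambda^{-2}$. For each fixed $\lambda$, the probability of this event tends to zero. By Markov's inequality it is also at most $\lambda^2e^{-c\lambda^{\eta d}}$, which is summable over $\lambda$. By dominated convergence, w.h.p.

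$$\mu(\mathcal X\setminus\mathcal X_\lambda)\lesssim\lambda^{-2}\quad\text{for all these }\lambda.\tag{2}$$

*Points near the anchors.* Condition on the first half of the data. Let $\pi_\lambda=\pi$ on $\mathcal X_\lambda$, and let $\pi_\lambda$ be the identity elsewhere. By Lemma 3.3, the class

$$\mathcal G_\lambda=\{G-G\circ\pi_\lambda-2\lambda:G\in\mathcal F(M)\}$$

has $\mathrm{fat}_{c_1\lambda}\le D:=Cn\lambda^{-q'}$. Here $D\ge n^{\eta/2}$ for large $n$, because $\lambda\le\lambda_{\max}$.

The members with $G=\pm F$ are positive at a sample $x_i$ only if $|u_i|>\lambda$. At most $3n\lambda^{-2}$ samples have this property. At any point of $\mathcal X_\lambda$ where $|F|\ge4\lambda$, one of these two members is at least $\lambda$. Apply Lemma 3.4 to the second half of the sample, with $\gamma=\lambda$ and $k=Cn\lambda^{-q'}\log^2\lambda$. It gives

$$\mu\{x\in\mathcal X_\lambda:|F(x)|\ge4\lambda\}\lesssim\lambda^{-q'}\log^2\lambda.\tag{3}$$

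The failure probabilities $2e^{-k}$ sum to $o(1)$ over the $O(\log n)$ values of $\lambda$. Combining (2) and (3),

$$\int|F|^qd\mu\lesssim1+\sum_\lambda\lambda^{q-q'}\log^2\lambda\le C.\qquad∎$$

### A.6 Proof of Lemma 3.6

As in A.3, use the inputs alone to form at least $n/4$ disjoint pairs $(x_i,x_j)$ at distance at most $Cr$. Keep the pairs with $|z_i-z_j|\ge c\sigma$. W.h.p. their number $m$ is at least $cn$.

Given the inputs and the values $|z_i-z_j|$, the signs of $z_i-z_j$ on the kept pairs are independent and uniform. Every fitting function realizes these signs, with offsets $f^*(x_i)-f^*(x_j)$ and margin $c\sigma$. Let $M=c'\sigma n^\alpha$ with $c'$ small. By Lemma 3.2, the probability that some member of $\mathcal F(M)$ realizes them is at most $2^{-m/2}$. ∎

### A.7 Proof of Lemma 3.7

Slabs form a VC class, and $m^{-1/2}=o(\ell)$ because $d\ge3$. So w.h.p. every slab $\{|w\cdot x+b|\le\ell\}$ has $P_m$-mass at most $C\ell$. We work on this event, with the $L^2$ norm of the product of $P_m$ and the law of $v$.

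Second differences annihilate affine functions. The function $T_\theta(x,v)=\Delta_{\ell v}\psi_\theta(x)$ is bounded by $\ell$, vanishes outside the slab of $\theta$, and is $C$-Lipschitz in $\theta$. Thus

$$\|T_\theta\|\lesssim\ell^{3/2},\qquad\|T_\theta-T_{\theta'}\|\lesssim\ell^{1/2}|\theta-\theta'|.$$

We cover the convex hull of $\{\pm T_\theta\}$ one scale at a time, following Ball & Pajor (1990). Put

$$L=\log\big(e/(t\varepsilon)\big),\qquad k=\varepsilon^2m/L,\qquad I=\lfloor\log_2k\rfloor .$$

For $0\le i\le I$, take a $2^{-i}\ell$-net of $\Theta$ of size $N_i\lesssim2^{id}\ell^{-d}$. Link each net point to a nearest point of the preceding net. This writes $T_\theta$ as a sum of one vector from each level, plus a remainder of norm $O(\ell^{3/2}/k)$. Level $i$ has at most $N_i$ possible vectors, each of norm $O(2^{-i}\ell^{3/2})$.

Apply Fact B.4 at level $i$ with $k_i=\lceil2^{-i}k\rceil$. The resulting cover of the convex hull has radius at most

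$$C\sum_{i\le I}\frac{2^{-i}\ell^{3/2}}{\sqrt{k_i}}+\frac{C\ell^{3/2}}k\lesssim\frac{\ell^{3/2}}{\sqrt k}.$$

The logarithm of its size is at most

$$\sum_{i\le I}k_i\log\Big(e+\frac{2eN_i}{k_i}\Big)\lesssim k\log\Big(e+\frac{\ell^{-d}}k\Big)\lesssim kL=\varepsilon^2m .$$

After scaling by $\Lambda m^\alpha$, the radius is at most $C\Lambda t^{3/2}\sqrt L/\varepsilon\le C\varepsilon$.

So the functions $x\mapsto\mathbb E_v\phi(\Delta_{\ell v}f(x))$, which take values in $[0,2]$, have a $C\varepsilon$-cover in $L^2(P_m)$ of size $e^{C\varepsilon^2m}$. By Massart's lemma, their empirical Rademacher complexity is at most $C\varepsilon$. Symmetrization bounds the expected supremum in the statement by $C\varepsilon+o(1)$. McDiarmid's inequality completes the proof. ∎

### A.8 Proof of Lemma 3.8

Let $\varepsilon_0\in(0,1/2)$ be a small constant, fixed at the end. Let $J\ge1$ be the least integer for which $t_0=2^{-J}$ satisfies

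$$\Lambda\,t_0^{3/2}\sqrt{\log\big(e/(t_0\varepsilon_0)\big)}\le\varepsilon_0^2.\tag{4}$$

Then $J$ does not depend on $m$, and by minimality $t_0\ge c(\varepsilon_0)(\Lambda^2\log\Lambda)^{-1/3}$.

Suppose that $f\in\mathcal F(\Lambda m^\alpha)$ has $f(x_i)\le-1$ for all $i$, and that $P(f<0)\le\varepsilon_0^2t_0^d$. We derive a contradiction on a high-probability event that does not depend on $f$. Below, implicit constants do not depend on $\varepsilon_0$ or $\Lambda$, and all $o(1)$ terms are uniform in $f$.

For $0\le j\le J$, define

$$t_j=2^jt_0,\qquad\ell_j=t_jm^{-1/d},\qquad\varepsilon_j=2^{-j/4}\varepsilon_0,\qquad U_j(x,v)=4^{-j}\Delta_{\ell_jv}f(x).$$

We use $\Pr$ and $\mathbb E$ for a fresh $x\sim P$ and an independent $v$. By continuity of translation in $L^1$, the laws of $(x\pm\ell_jv,v)$ are within $o(1)$ of the law of $(x,v)$ in total variation.

*Step 1: second differences on the sample.* Let $\rho_j$ be the density of $x_i+\ell_jv$ for a uniformly random index $i$. The number of ordered pairs $(i,i')$ with $|x_i-x_{i'}|\le2m^{-1/d}$ has mean and variance $O(m)$. So w.h.p.

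$$\int\rho_j^2\lesssim(m\ell_j^d)^{-1}=t_j^{-d}.$$

The mass of $\rho_j$ outside $S$ has mean $o(1)$, so it is $o(1)$ w.h.p. By Cauchy–Schwarz,

$$\int_{\{f<0\}}\rho_j\lesssim\big(\varepsilon_0^2t_0^d\,t_j^{-d}\big)^{1/2}+o(1)\lesssim\varepsilon_j .$$

If $f\ge0$ at both points $x_i\pm\ell_jv$, then $U_j(x_i,v)\ge2\cdot4^{-j}$. So this inequality fails for at most a $C\varepsilon_j$ fraction of the pairs $(i,v)$.

*Step 2: second differences on the population.* The function $4^{-j}f$ lies in $\mathcal F(4^{-j}\Lambda m^\alpha)$. By (4), the triple $(4^{-j}\Lambda,t_j,\varepsilon_j)$ satisfies the hypothesis of Lemma 3.7. Apply that lemma to

$$\phi_1(u)=\min([-u]_+,1)\qquad\text{and}\qquad\phi_2(u)=\min([1-u]_+,2).$$

Together with Step 1, it gives

$$\Pr(U_j\le-1)\lesssim\varepsilon_j\quad(0\le j\le J),\qquad\mathbb E\phi_2(U_0)\lesssim\varepsilon_0.\tag{5}$$

*Step 3: passing to larger scales.* Expanding the second differences gives the classical doubling identity

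$$U_{j+1}(x,v)=\tfrac14U_j(x+\ell_jv,v)+\tfrac12U_j(x,v)+\tfrac14U_j(x-\ell_jv,v).$$

The function $\phi_2$ takes values in $[0,2]$ and is convex on $[-1,\infty)$. Use convexity when all three values of $U_j$ exceed $-1$, and the bound $2$ otherwise. This gives

$$\mathbb E\phi_2(U_{j+1})\le\mathbb E\phi_2(U_j)+6\Pr(U_j\le-1)+o(1).$$

The $\varepsilon_j$ decay geometrically, so (5) yields $\mathbb E\phi_2(U_J)\lesssim\varepsilon_0$.

Hence, with probability at least $1-C\varepsilon_0$, both $U_J(x,v)\ge1/2$ and $f(x)\ge0$. In that case one of the two values $f(x\pm\ell_Jv)$ is at least $4^{J-1}$. For small $\varepsilon_0$ and large $m$, it follows that

$$P(f\ge4^{J-1})\ge1/3.\tag{6}$$

*Step 4: large values generalize.* Put $\gamma=4^{J-1}$. By (4), $\Lambda/\gamma\le4\varepsilon_0^2$. Since $1/\alpha\ge1$, Lemma 3.3 gives $\mathrm{fat}_{c_1\gamma}(\mathcal F(\Lambda m^\alpha))\le C\varepsilon_0^2m$ for large $m$. The function $f$ is positive at no sample point. So Lemma 3.4 gives, w.h.p.,

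$$P(f\ge\gamma)\le C\varepsilon_0^2\log^2(1/\varepsilon_0).$$

For small enough $\varepsilon_0$, this contradicts (6). ∎

### A.9 Proof of Theorem 3.9

**Classification.** By symmetry, assume that $S=\{h^*=1\}$ has $\mu(S)\ge1/2$. Its volume is then at least $1/(2A)$. Let $\rho$ be the density of $\mu$. Keep each flipped sample $x_i\in S$ independently with probability $1/(A\rho(x_i))$. The kept points are i.i.d. uniform on $S$, and w.h.p. there are at least $m=\lfloor cpn\rfloor$ of them. We use the first $m$.

Every fitting function is at most $-1$ at these points. By Lemma 3.1, w.h.p. $KM_n\le\Lambda m^\alpha$ with $\Lambda=Cp^{-3/(2d)}$. Lemma 3.8 gives

$$\mathcal L(f)\ge\mu\{x\in S:f(x)<0\}\ge c(\Lambda^2\log\Lambda)^{-d/3}\ge\frac{c\,p}{\log^{d/3}(1/p)}.$$

**Regression.** The noise is centered and not identically zero, so $\Pr(z_i\le-4c_0\sigma)\ge c_0$ for some $c_0>0$. Thin the samples with $z_i\le-4c_0\sigma$ as above. W.h.p. this gives $m=\lfloor cn\rfloor$ i.i.d. uniform points in $S=\mathcal X$.

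Fix a network $g_0$ with $|g_0-f^*|\le c_0\sigma$ on $\mathcal X$, and put

$$F=2+\frac{f-g_0}{c_0\sigma}.$$

Then $F\le-1$ at the $m$ points. By Lemma 3.1, w.h.p. $F\in\mathcal F(Cm^\alpha)$. Lemma 3.8 gives $\mu\{F<0\}\ge c$. On that set, $f<f^*-c_0\sigma$. ∎

## B Some standard tools

**Fact B.1 (Mao et al., 2024, Theorem 1; see also Bach, 2017).** *Let $g\in H^{(d+3)/2}(\mathbb R^d)$. On the unit ball, $g$ is an $L^2$ limit of networks with $|w_j|=1$, $|b_j|\le2$ and $\sum_j|a_j|\le C_d\|g\|_{H^{(d+3)/2}}$.*

These networks are uniformly Lipschitz, so the convergence is uniform. Their value vectors on finitely many points form the convex hull of a compact set, which is closed. So one such network agrees with $g$ at any given finite set of points. After rescaling each neuron, its cost is at most $\sqrt5\sum_j|a_j|$.

**Fact B.2 (Haussler, 1995; Matoušek, 1999, Lemma 5.14).** *Let $Q$ be a probability measure on $\mathbb R^d$ and $0<\delta\le1$. A family of halfspaces whose pairwise symmetric differences have $Q$-measure more than $\delta$ has at most $C_d\delta^{-d}$ members.*

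This is the packing lemma for set systems with shatter function $O(m^d)$. It extends from finite point sets to any $Q$ by the law of large numbers.

**Fact B.3 (van der Vaart & Wellner, 1996, Theorem 2.6.9).** *Let $Q$ be a probability measure. Suppose a class of functions bounded by $1$ has $\varepsilon$-covers in $L^2(Q)$ of size $C\varepsilon^{-V}$ for all $0<\varepsilon<1$. Then its convex hull has $\varepsilon$-covers of logarithmic size at most $C'\varepsilon^{-2V/(V+2)}$, where $C'$ depends only on $C$ and $V$.*

**Fact B.4 (Maurey; see Pisier, 1981).** *Let $T_1,\dots,T_N$ be vectors of norm at most $R$ in a Hilbert space. Every point in the convex hull of $\{\pm T_i\}$ is within $R/\sqrt k$ of an average of $k$ of these signed vectors. There are at most $(e+2eN/k)^k$ such averages.*

**Fact B.5 (Rudelson & Vershynin, 2006, Theorem 4.4, at a fixed scale).** *There are absolute constants $c_1,C$ with the following property. Let $\mathcal G$ be a class of $[0,1]$-valued functions on $N$ points, with $\mathrm{fat}_{c_1}(\mathcal G)\le D$ and $1\le D\le N$. Then $\mathcal G$ has a sup-norm $\frac13$-cover of logarithmic size at most $CD\log^2(eN/D)$.*
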